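# How Good Can a Threshold for Conditional Mutual Information Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many conditional independence tests for discrete data compare the plug-in conditional mutual information (CMI) to a threshold. The SCI test of Marx and Vreeken computes this threshold from the observed counts of $(X,Z)$ and of $(Y,Z)$. We ask how many samples are needed when the threshold is the best possible function of these counts.

Let the domains of $X$ and $Y$ be fixed, let $Z$ take $m$ values, and let the task be to tell $I(X;Y\mid Z)=0$ from $I(X;Y\mid Z)\ge\epsilon$ for small $\epsilon$. We show that the answer jumps when $\epsilon$ is of order $1/\sqrt{\log m}$. Above this scale it is $\Theta(m/(\epsilon\log m))$, and we attain it with an explicit threshold built from Laguerre polynomials. Below it, down to $\epsilon=e^{-m}$, it is $\Theta(m/\epsilon)$, and a constant threshold is optimal. The permutation test needs $\Omega(m/\epsilon)$ samples in both regimes. A data-dependent threshold can therefore make CMI sub-linear in $m$, but only by one logarithmic factor.

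## 1 Introduction

Constraint-based causal discovery repeatedly asks whether two variables $X$ and $Y$ are independent given a set of variables $Z$. The domains of $X$ and $Y$ are usually small, whereas the number $m$ of values of $Z$ grows exponentially with the size of the conditioning set. It therefore matters how the sample complexity of a test depends on $m$.

A common approach is to reject independence when the plug-in estimate $\hat I$ of CMI exceeds a threshold. The $G^2$ test, the gamma approximation of Goebel et al. (2005) and the criterion of Suzuki (2016) derive this threshold from the sample size and the domain sizes. Marx and Vreeken (2019) go further. Their test $\mathit{SCI}_f$ uses a difference of multinomial regrets that depends on the empirical distribution of the conditioning variables, and they attribute its good performance to this dependence. Permutation tests (Tsamardinos and Borboudakis, 2010) and corrections for chance (Vinh et al., 2010; Mandros et al., 2017) also adapt to the marginal counts. This raises the question of how much such adaptation can achieve at best.

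Tests based on other statistics can be polynomially sub-linear in $m$ (Canonne et al., 2018). For fixed domains of $X$ and $Y$, they detect a CMI of $\epsilon$ from $\tilde O(m^{7/8}/\epsilon)$ samples (Seyfried et al., 2025). Less is known about $\hat I$. Marx and Vreeken report an empirical bound for the type I error of SCI that is sub-linear in the product of the three domain sizes, but linear in $m$.

The closest results are those of Bhattacharyya et al. (2021) and Kim et al. (2023). The former prove that a constant threshold succeeds with $\tilde O(|\Sigma|^3/\epsilon)$ samples when all three variables have domain $\Sigma$. They point out that $\hat I$ might separate the hypotheses much earlier, as the plug-in total variation distance does in uniformity testing (Diakonikolas et al., 2018). The latter prove that the $G^2$ test is sub-optimal when it is calibrated by its asymptotic distribution. We know of no earlier lower bound that covers all calibrations, and of no earlier threshold that is sub-linear in $m$.

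We give both, and they match. For $\epsilon$ above the scale $1/\sqrt{\log m}$, the best threshold saves a factor of $\log m$ over the permutation test. For smaller $\epsilon$, no threshold improves on a constant one by more than a constant factor. In neither case does any threshold come close to $m^{7/8}$.

Our tools have their roots in the estimation of entropy and of the number of unseen species. From that literature we take polynomial approximation (Jiao et al., 2015; Wu and Yang, 2016), extrapolation with alternating weights (Good and Toulmin, 1956; Orlitsky et al., 2016), and the construction of hard priors by duality (Wu and Yang, 2016; Polyanskiy and Wu, 2019). The results on estimation do not themselves apply here. A threshold never sees the joint counts of $X$ and $Y$, and the null distributions in our lower bound must be exactly conditionally independent.

The longer calculations are in Appendix A.

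## 2 Threshold Tests for Conditional Independence

We first fix the notation, define the class of tests, and state the main result.

Let $X$, $Y$ and $Z$ have domain sizes $k\ge2$, $l\ge 2$ and $m$, and let $0<\epsilon\le1$. Logarithms are natural. The positive constants $c$, $C$ and $m_0$ depend only on $k$ and $l$ and may change from line to line. Throughout, $m\ge m_0$.

Given $n$ i.i.d. samples, each value $z$ defines a *stratum*, that is, a $k\times l$ table $(N_{xy})$. Its *margins* are the row sums $A_x$, the column sums $B_y$ and the total $r$. We have $n\hat I=\sum_z G_z$, where for each stratum

$$G=\sum_{x,y}N_{xy}\log\frac{rN_{xy}}{A_xB_y}.$$

We write $\bar G$ for the mean of $G$ when the $Y$-values within the stratum are permuted uniformly at random. It is a function of the margins.

**Definition 1.** *A threshold test rejects independence if and only if $n\hat I>\tau$. Here $\tau\in[-\infty,\infty]$ is an arbitrary function of $n$, $m$, $\epsilon$, the margins of all strata, and independent randomness. The risk of a test is its largest type I error plus its largest type II error over distributions with $I(X;Y\mid Z)\ge\epsilon$.*

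All tests based on $\hat I$ that we named above have this form, including exact and Monte Carlo permutation tests. For $\mathit{SCI}_f$, the threshold is the smaller of two regret differences. One is computed from the counts of $(Y,Z)$, and the other from those of $(X,Z)$.

**Theorem 1.** *Let*

$$n^*=\begin{cases}\dfrac{m}{\epsilon\log m}&\text{if } \dfrac{C}{\sqrt{\log m}}\le\epsilon\le c,\\[3mm] \dfrac m\epsilon&\text{if } e^{-m}\le\epsilon\le \dfrac{c}{\sqrt{\log m}}.\end{cases}$$

*If $n\le cn^*$, every threshold test has risk at least $0.9$. If $n\ge Cn^*$, some threshold test has risk at most $0.1$.*

Theorem 1 combines Theorems 2, 3 and 4 below. The following example shows why removing the bias of $\hat I$ under the null hypothesis is not enough.

**Example 1.** *Consider a stratum with three samples. Two have $X=0$, and each of them has $Y=1$ with probability $b<1/2$. The third has $X=1$, and it has $Y=1$ with probability $b-\eta<b$. Enumerating the tables gives $\mathbb E[G-\bar G]=-\frac43\eta(1-2b)\log2<0$. Although $X$ and $Y$ are dependent, the table looks less dependent on average than its own permutations.*

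### 2.1 Poisson Strata

We mostly work with a stratum whose entries are independent Poisson variables with intensity matrix $\mu$. Let $\lambda$ be the sum of the entries of $\mu$, and let $I(\mu)$ be the mutual information of the distribution $\mu/\lambda$, with $I(0)=0$. Let $\mu^0$ be the matrix of rank at most one with the same row and column sums as $\mu$, and put $v=\|\mu-\mu^0\|_1$. We call $\mu$ *null* if $v=0$.

The *drift* of $\mu$ is

$$D(\mu)=\mathbb E_\mu[G-\bar G].$$

If $\mu$ is null, the table given its margins follows the permutation distribution, so $D(\mu)=0$.

Let $\operatorname{dev}(N,t)=N\log(N/t)-N+t$. If $N$ is Poisson with mean $t$, the Chernoff bound gives $\Pr(\operatorname{dev}(N,t)\ge s)\le2e^{-s}$, and hence $\mathbb E\operatorname{dev}(N,t)^2\le4$. The same holds for hypergeometric $N$, whose moment generating function is at most the binomial one (Hoeffding, 1963) and thus at most the Poisson one. Now $G=\sum\operatorname{dev}(N_{xy},A_xB_y/r)$, and by maximum likelihood $G\le\sum\operatorname{dev}(N_{xy},\mu_{xy})$ for every null $\mu$. Therefore

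$$0\le\bar G\le C,\qquad \mathbb E_{\rm perm}G^2\le C,\qquad \mathbb E_\mu G^2\le C\ \text{ for null }\mu. \tag{1}$$

Our first lemma limits how negative the drift can be. Its proof is in Appendix A.1.

**Lemma 1.** *For every $\mu$, we have $D(\mu)\ge-C\lambda^3$ and $D(\mu)\ge\lambda I(\mu)-C\min\{1,v^{4/5}\}$.*

## 3 A Threshold with Sub-linear Sample Complexity

The margins of one table say little about dependence within it (Plackett, 1977). In this section we show that the margins of many small tables say enough to compensate for negative drift.

### 3.1 The Laguerre Threshold

The Laguerre polynomials $\mathcal L_j$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$. They satisfy $\mathcal L_j(0)=1$ and $|\mathcal L_j(t)|\le e^{t/2}$ for $t\ge0$ (Szegő, 1975). In this section, let $L=\lfloor(\log m)/60\rfloor$ and

$$K(t)=\Big(\frac1L\sum_{j=0}^{L-1}\mathcal L_j(t)\Big)^2=\Big(\frac1L\sum_{s=0}^{L-1}\binom L{s+1}\frac{(-t)^s}{s!}\Big)^2=:\sum_{r\ge0}\kappa_r\frac{t^r}{r!}.$$

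Then $K\ge0$ on $\mathbb R$, $K(0)=1$, and

$$K(t)\le e^t\ \ (t\ge0),\qquad\int_0^\infty e^{-t}K(t)\,dt=\frac1L,\qquad|\kappa_r|\le16^L. \tag{2}$$

The last bound holds because $|\kappa_r|\le2^r4^L$ and $\kappa_r=0$ for $r\ge2L$.

On the negative axis $K$ grows quickly. The function $K(-t)$ is increasing in $t\ge0$, and

$$K(-t)\ge2^{\sqrt{Lt}}/16\qquad(0\le t\le L). \tag{3}$$

To see this, keep only the term $s=\lfloor\sqrt{Lt}/4\rfloor$ inside the square. It equals $1$ if $s=0$. Otherwise it equals $\binom{L-1}{s}t^s/(s+1)!\ge(Lt/(4s^2))^s\ge4^s$.

**Definition 2.** *For a stratum with $r$ samples, let $U=-\kappa_{r-1}/(r-1)$ if both $X$ and $Y$ take at least two values in it, and $U=0$ otherwise. Let*

$$V=\frac{\kappa_r}{r+1}\sum_{x,y}\mathbb 1\{A_x=B_y\}\binom r{A_x}^{-1}.$$

*The Laguerre threshold is*

$$\tau^*=\frac{\epsilon n}6+\sum_{z}\Big(\bar G_z-U_z-\frac{V_z}L\Big),$$

*where the sum runs over all $m$ strata, including the empty ones.*

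### 3.2 Properties of the Laguerre Threshold

The two corrections serve different strata. The term $U$ recovers the information in strata with less than one expected sample.

**Lemma 2.** *For every $\mu$, we have $|\mathbb E_\mu U-e^{-\lambda}\lambda I(\mu)|\le C/L$.*

**Proof:** For $r\ge1$, the indicator that neither variable is constant equals

$$1-\sum_x\mathbb 1\{A_x=r\}-\sum_y\mathbb 1\{B_y=r\}+\sum_{x,y}\mathbb 1\{N_{xy}=r\}.$$

The probability of seeing exactly $r$ samples, all in a given set of cells of total intensity $t$, is $e^{-\lambda}t^r/r!$. With $F(t)=-\sum_{r\ge2}\frac{\kappa_{r-1}}{r-1}\frac{t^r}{r!}$, we get

$$\mathbb E_\mu U=e^{-\lambda}\Big(F(\lambda)-\sum_xF(\mu_{x+})-\sum_yF(\mu_{+y})+\sum_{x,y}F(\mu_{xy})\Big), \tag{4}$$

where $\mu_{x+}$ and $\mu_{+y}$ are the row and column sums. Since $F''(t)=(1-K(t))/t$, there are numbers $f_0,f_1$ with

$$F(t)=t\log t+f_0+f_1t-\int_1^t\frac{t-\theta}{\theta}K(\theta)\,d\theta .$$

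For $\theta$ between $1$ and $t$ we have $|t-\theta|e^\theta/\theta\le e^{t+1}$. By (2), the integral is thus at most $e^{t+1}/L$ in absolute value. As $F(0)=0$, also $|f_0|\le e/L$.

In (4), the linear terms cancel and the terms $t\log t$ add up to $\lambda I(\mu)$. All arguments are at most $\lambda$, so the remaining terms contribute at most $C/L$. $\square$

The factor $e^{-\lambda}$ makes $U$ weak on larger strata. There we use $V$, whose mean is never negative and becomes very large under dependence.

**Lemma 3.** *For every $\mu$ we have $\mathbb E_\mu V\ge0$, and for null $\mu$ we have $\mathbb E_\mu V\le kl$. If $0<\lambda\le L$, then*

$$\mathbb E_\mu V\ge c\,\frac v\lambda\,e^{-\lambda}\,2^{\sqrt{Lv/(4kl)}}.$$

**Proof:** The case $\lambda=0$ is trivial. Fix $(x,y)$, and let $\tilde p$ be the $2\times2$ joint distribution of $\mathbb 1\{X=x\}$ and $\mathbb 1\{Y=y\}$. As a non-negative $2\times 2$ matrix with entries summing to one, it has real eigenvalues $-1\le\theta_2\le\theta_1\le1$. Their product is $\det\tilde p=(\mu_{xy}-\mu^0_{xy})/\lambda$.

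Given $r$, the number $\Pr(A_x=B_y=j)/\binom rj$ is the coefficient of $s^jt^{r-j}$ in

$$(\tilde p_{11}s+\tilde p_{10}t)^j(\tilde p_{01}s+\tilde p_{00}t)^{r-j}.$$

The sum over $j$ is therefore the trace of the map that $\tilde p$ induces on homogeneous polynomials of degree $r$ in two variables. This trace is $\sum_{i=0}^r\theta_1^i\theta_2^{r-i}$, which is $r+1$ times the average of $\theta^r$ over $[\theta_2,\theta_1]$. Hence the pair $(x,y)$ contributes

$$e^{-\lambda}\cdot\big(\text{average of }K(\lambda\theta)\text{ over }\theta\in[\theta_2,\theta_1]\big)$$

to $\mathbb E_\mu V$. This is non-negative. If $\mu$ is null, then $\theta_2=0$ and the contribution is at most $1$ by (2).

The entries of $\mu-\mu^0$ sum to zero, so some pair has $\det\tilde p\le-d$, where $d=v/(2kl\lambda)$. For this pair the interval $[\theta_2,\theta_1]$ contains $[-d,-d/2]$ and has length at most $2$. Its contribution is at least $e^{-\lambda}\frac d4K(-\lambda d/2)$, and (3) completes the proof. $\square$

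We can now bound the risk.

**Theorem 2.** *If $\epsilon\ge C/\sqrt{\log m}$ and $n\ge Cm/(\epsilon\log m)$, the test with threshold $\tau^*$ has risk at most $n^{-1/4}$.*

**Proof:** Let $J=G-\bar G+U+V/L$, so that the test rejects when $\sum_zJ_z>\epsilon n/6$. For null $\mu$, Lemmas 2 and 3 give $\mathbb E_\mu J\le C/L$. We claim that for every $\mu$,

$$\mathbb E_\mu J\ge\frac13\lambda I(\mu)-\frac CL-\frac{C\lambda}{\sqrt L}. \tag{5}$$

We always have $\mathbb E_\mu U\ge-C/L$ and $\mathbb E_\mu V\ge0$. Put $v_0=400kl(\lambda+\log L)^2/L$ and distinguish four cases.

1. If $\lambda\le L^{-1/4}$, then $D(\mu)\ge-C\lambda^3\ge-C\lambda/\sqrt L$. As $e^{-\lambda}\ge1/3$, Lemma 2 gives (5).
2. If $\lambda\ge\sqrt L$, then $D(\mu)\ge\lambda I(\mu)-C\ge\lambda I(\mu)-C\lambda/\sqrt L$.
3. Suppose $L^{-1/4}<\lambda<\sqrt L$ and $v\le v_0$. Then $v\le C\max\{\lambda^2,\log^2L\}/L$, so
$$\min\{1,v^{4/5}\}\le\min\{v^{1/2},v^{4/5}\}\le C\max\{\lambda/\sqrt L,\,L^{-3/4}\}= C\lambda/\sqrt L .$$
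Lemma 1 gives (5).
4. Suppose $L^{-1/4}<\lambda<\sqrt L$ and $v>v_0$. Then $v/\lambda\ge L^{-3/2}$ and $2^{\sqrt{Lv/(4kl)}}\ge e^\lambda L^6$. Lemma 3 gives $\mathbb E_\mu V/L\ge cL^3$. For $m\ge m_0$, this exceeds the constant in $D(\mu)\ge\lambda I(\mu)-C$.

Now let the number of samples be Poisson with mean $n$. The strata are then independent, with $\sum_z\lambda_z=n$ and $\sum_z\lambda_zI(\mu_z)=nI(X;Y\mid Z)$. By the assumptions on $n$ and $\epsilon$, the mean of $\sum_zJ_z$ is at most $\epsilon n/12$ under independence. By (5), it is at least $\epsilon n/4$ if $I(X;Y\mid Z)\ge\epsilon$.

It remains to bound the variance. The statistic $G$ is a signed sum of $(k+1)(l+1)$ terms $N\log N$, where each $N$ is Poisson with some mean $t\le\lambda\le n$. From $N\log N=\operatorname{dev}(N,t)+(1+\log t)N-t$ we get $\operatorname{Var}G\le C(1+\lambda\log^2n)$. By (1) and (2), $(J-G)^2\le C\,256^L\le Cm^{0.1}$. Since $n\ge m/\log m$,

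$$\operatorname{Var}\sum_zJ_z\le C(m^{1.1}+n\log^2n)\le Cn^{1.2}.$$

By Chebyshev's inequality, each error probability is at most $Cn^{-0.8}\log n$. Conditioning on exactly $n$ samples multiplies probabilities by at most $e\sqrt n$, which proves the claim. $\square$

### 3.3 Link to Constant Thresholds

For smaller $\epsilon$ we use a constant threshold, as Bhattacharyya et al. (2021) do. To match our lower bound we need their guarantee without its logarithmic factors, which we prove in Appendix A.2.

**Theorem 3.** *If $n\ge C(m+\log(1/\epsilon))/\epsilon$, the test with threshold $\tau=\epsilon n/4$ has risk at most $0.1$.*

## 4 The Limits of All Thresholds

To defeat every threshold at once, we construct dependent data that have almost the same distribution of margins as independent data, but a *smaller* value of $\hat I$. It suffices to consider binary $X$ and $Y$.

### 4.1 Hard Strata

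Guided by Example 1, let

$$\mu(u,a,b,\eta)=\begin{pmatrix}u(1-b)&ub\\ a(1-b+\eta)&a(b-\eta)\end{pmatrix}.$$

The rows $X=0$ and $X=1$ have intensities $u$ and $a$, and the matrix is null if $\eta=0$. We call it *hard* if $\eta=1/10$, $b\in[1/5,2/5]$ and $0<a\le c_0\min\{1,u\}$.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that every hard $\mu$ satisfies*

$$\lambda I(\mu)\ge a/200,\qquad\mathbb E_\mu G^2\le C,\qquad D(\mu)\le-c\,a\min\{1,u\}^2 .$$

For a finite signed measure $\sigma$ on intensity matrices, let $Q_\sigma$ be the corresponding mixture of the laws of the margins. The next lemma says when null strata can imitate the margins of hard ones. Its two cases produce the two regimes of Theorem 1.

**Lemma 5.** *There are absolute constants $C_0,C_1$ with the following property. Let $L\ge2$ and $M\ge1$ be integers, let $q=M^2/L$, and suppose $2q\le c_0\min\{1,u\}$. Assume that $M=1$ or $u\ge C_0M$. Then there are a probability measure $\nu$ on hard matrices with this $u$ and with $a\in[q,2q]$, and a signed measure $\sigma$ on null matrices, such that*

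$$\int\max\{1,\lambda/u\}\,d|\sigma|\le C_1\qquad\text{and}\qquad\|Q_\nu-Q_\sigma\|_1\le C_1e^{-L}.$$

We prove these lemmas in Appendices A.3 and A.4.

### 4.2 Sample Complexity

**Theorem 4.** *Every threshold test has risk at least $0.9$ in each of the following cases:*

*(i) $\epsilon\le c$ and $n\le cm/(\epsilon\log m)$;*

*(ii) $\epsilon\le c/\sqrt{\log m}$ and $n\le cm/\epsilon$.*

**Proof:** We reserve one stratum, in which $X=Y=0$, for all probability mass that we do not otherwise assign. It contributes nothing to $I$ or to $\hat I$. All $o(1)$ terms are uniform as $m\to\infty$.

*Very small samples.* Suppose $\epsilon n\le m^{1/3}$. Spread mass $2\epsilon$ evenly over the other $m-1$ strata, and let $X$ be a fair bit in each. Under the null hypothesis, $Y$ is an independent fair bit. Under the alternative, $Y=X$ or $Y=1-X$, chosen at random for each stratum, so that $I(X;Y\mid Z)=2\epsilon\log2\ge\epsilon$. The data have the same law in both cases unless one of these strata is sampled twice, which has probability $o(1)$. So every test has risk $1-o(1)$. From now on, let $\epsilon n>m^{1/3}$.

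*Parameters.* Let $L=\lceil2\log m\rceil$. Take $M=1$ in case (i) and $M=\lfloor\sqrt{c_0L/2}\rfloor$ in case (ii). Thus $q=1/L$ in case (i) and $q\in[c_0/8,c_0/2]$ in case (ii). With $C_2=C_1+1$, put

$$u=\frac{q}{2\cdot10^{6}\,C_2\,\epsilon},\qquad m'=\Big\lceil\frac{400\,C_2\,\epsilon n}{q}\Big\rceil .$$

If $c$ is small enough, the assumptions of Lemma 5 hold and $m^{1/3}\le m'\le m-1$.

*Two priors.* Write $\sigma=\sigma_+-\sigma_-$. Let $\pi_0$ and $\pi_1$ be the measures $\sigma_+/C_2$ and $(\nu+\sigma_-)/C_2$, each completed to a probability measure by an atom at the zero matrix. Then $\pi_0$ is supported on null matrices, and $\lambda$ has mean at most $2u$ under both priors.

Outside the empty table, $Q_{\pi_1}-Q_{\pi_0}$ equals $(Q_\nu-Q_\sigma)/C_2$. Hence these two probability measures are within $e^{-L}$ in total variation. Null matrices have no drift, $\bar G$ is bounded, and $a,u\ge1/L$ under $\nu$. Lemma 4 therefore gives

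$$\mathbb E_{\pi_1}G-\mathbb E_{\pi_0}G\le\frac1{C_2}\int D\,d\nu+Ce^{-L}\le-cL^{-3}. \tag{6}$$

*Coupling.* In experiment $i\in\{0,1\}$, draw $m'$ intensity matrices independently from $\pi_i$, and then a Poisson table from each. Fill the reserved stratum so that there are $n$ samples in total. If the tables already contain more than $n$ samples, let the test accept.

We can couple the two experiments so that all margins agree with probability at least $1-m'e^{-L}=1-o(1)$. With the same auxiliary randomness, the thresholds then agree as well. By (1) and Lemma 4, $G$ has bounded second moment under both priors. By (6) and Chebyshev's inequality, $\sum_zG_z$ is smaller in experiment 1 than in experiment 0 with probability $1-O(L^6/m')$. It follows that

$$\Pr\nolimits_1(\text{reject})\le\Pr\nolimits_0(\text{reject})+o(1). \tag{7}$$

*Fixed sample size.* Let $\Lambda=\sum_{z\le m'}\lambda_z$. In both experiments, $\mathbb E\Lambda\le2um'\le n/1000$. If $\Lambda\le n$, define a distribution by $p(x,y,z)=\mu_{z,xy}/n$, with the remaining mass in the reserved stratum.

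Given the intensities, our experiment differs from $n$ i.i.d. draws from $p$ only in the number of samples outside the reserved stratum. This number is Poisson in one case and binomial in the other, and the two laws are within $\Lambda/n$ in total variation (Barbour and Hall, 1984).

In experiment 0, $p$ is conditionally independent. In experiment 1, with probability $1-o(1)$ at least $m'/(2C_2)$ strata are drawn from $\nu$, and then $nI(X;Y\mid Z)\ge m'q/(400C_2)\ge\epsilon n$.

Let $\alpha$ and $\beta$ be the largest type I and type II errors. Since $\Pr(\Lambda>n)+\mathbb E\Lambda/n\le0.002$, we obtain

$$\Pr\nolimits_0(\text{reject})\le\alpha+0.002,\qquad\Pr\nolimits_1(\text{reject})\ge1-\beta-0.002-o(1).$$

Together with (7), this gives $\alpha+\beta\ge0.996-o(1)$. $\square$

### 4.3 Link to the Permutation Test

The permutation test uses the exact null distribution of $\hat I$ given the margins, so one might expect it to be the best threshold test. It misses the logarithmic gain.

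**Theorem 5.** *If $\epsilon\le c$ and $n\le cm/\epsilon$, the exact within-stratum permutation test based on $\hat I$, at any level up to $1/2$, has risk at least $0.9$.*

**Proof:** As above, we may assume $\epsilon n>m^{1/3}$. Take $m'=\lceil200\epsilon n/c_0\rceil$ strata with the same hard intensity, where $a=c_0$, $b=1/5$ and $u=10^{-6}c_0/\epsilon\ge1$. Then $\Lambda\le n/1000$ and $I(X;Y\mid Z)\ge\epsilon$.

For Poisson tables, Lemma 4 and Chebyshev's inequality give $\sum_z(G_z-\bar G_z)\le-cm'$ with probability $1-o(1)$. By (1), the permutation variance of $\sum_zG_z$ is at most $Cm'$. On this event the permutation $p$-value is therefore $1-o(1)$. Passing to a fixed sample size changes probabilities by at most $0.001$. $\square$

### 4.4 Discussion

The transition in Theorem 1 is abrupt. At $\epsilon=C/\sqrt{\log m}$, order $m/\sqrt{\log m}$ samples suffice. After dividing $\epsilon$ by a constant, order $m\sqrt{\log m}$ samples are necessary.

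The reason is visible in Lemmas 3 and 5. Consider a hard stratum with a constant amount of information $\lambda I(\mu)$. The margins of many such strata reveal the dependence if $\lambda$ is below the scale $\sqrt{\log m}$, and null strata can imitate them if $\lambda$ is above it. The hidden strata thus carry information at most of order $1/\sqrt{\log m}$ per sample, and they become available to the adversary when $\epsilon$ falls below this level.

Our results concern the worst case and large $m$. They do not conflict with the good empirical performance of SCI. We have not optimized the constants, and we do not propose $\tau^*$ for practical use. We also leave open the optimal dependence on $k$ and $l$, and the behaviour inside the constant-factor window of the transition.

## 5 Conclusion

We determined the sample complexity of the best threshold for plug-in CMI that can be computed from the counts of $(X,Z)$ and $(Y,Z)$. Letting the threshold depend on these counts, as SCI does, can make the test sub-linear in the size of the conditioning domain. The gain is a factor of $\log m$, and it disappears for gaps below the scale $1/\sqrt{\log m}$. Any polynomial saving in $m$ requires a different use of the joint counts.

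## References

- Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*. arXiv:2011.04144.
- Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.
- Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.
- Goebel, B., Dawy, Z., Hagenauer, J. and Mueller, J. C. (2005). An approximation to the distribution of finite sample size mutual information estimates. *IEEE ICC*.
- Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
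- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2023). Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests. arXiv:2308.05373.
- Mandros, P., Boley, M. and Vreeken, J. (2017). Discovering reliable approximate functional dependencies. *KDD*.
- Marx, A. and Vreeken, J. (2019). Testing conditional independence on discrete data using stochastic complexity. *AISTATS*. arXiv:1903.04829.
- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Plackett, R. L. (1977). The marginal totals of a $2\times2$ table. *Biometrika* 64.
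- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint.
- Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. *COLT*. arXiv:2506.03894.
- Suzuki, J. (2016). An estimator of mutual information and its application to independence testing. *Entropy* 18.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Tsamardinos, I. and Borboudakis, G. (2010). Permutation testing improves Bayesian network learning. *ECML PKDD*.
- Vinh, N. X., Epps, J. and Bailey, J. (2010). Information theoretic measures for clusterings comparison. *JMLR* 11.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

## A Extended Theory

### A.1 Proof of Lemma 1

If $r\le2$, the margins determine $G$, so $G=\bar G$. Since $G\ge0$, $\bar G\le C$ and $\Pr(r\ge3)\le\lambda^3/6$, the first bound follows.

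For $N$ Poisson with mean $t$, write $\mathbb E[N\log N]=t\log t+\gamma(t)$. Jensen's inequality and $\mathbb E[1/(N+1)]\le1/t$ give $\log t\le\mathbb E\log(N+1)\le\log(1+t)$. Moreover,

$$\mathbb E[N\log N]=t\,\mathbb E\log(N+1),\qquad\frac d{dt}\mathbb E[N\log N]=\mathbb E\log(N+1)+\mathbb E[N\log(1+1/N)],$$

and the last expectation lies in $[0,1]$. Hence $0\le\gamma\le1$ and $-1\le\gamma'(t)\le\log(1+1/t)$. This implies $|\gamma(t)-\gamma(t')|\le C\min\{1,|t-t'|^{4/5}\}$.

Each row sum, each column sum and the total has the same law under $\mu$ as under $\mu^0$. Also, $\sum\mu_{xy}\log\mu_{xy}-\sum\mu^0_{xy}\log\mu^0_{xy}=\lambda I(\mu)$. Thus

$$\mathbb E_\mu G-\mathbb E_{\mu^0}G=\lambda I(\mu)+\sum_{x,y}\big(\gamma(\mu_{xy})-\gamma(\mu^0_{xy})\big)\ge\lambda I(\mu)-C\min\{1,v^{4/5}\}.$$

The laws of the two tables are within $\min\{1,v\}$ in total variation, so $|\mathbb E_\mu\bar G-\mathbb E_{\mu^0}\bar G|\le C\min\{1,v\}$. As $D(\mu^0)=0$, the second bound follows. $\square$

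### A.2 Proof of Theorem 3

Let $p$ be the true distribution and $\hat p$ the empirical one. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $n\,\mathbb E\,\mathrm{KL}(\hat p\|p)\le klm$. So $\mathrm{KL}(\hat p\|p)<\epsilon/4$ except with probability at most $4klm/(\epsilon n)$. Under independence, $\hat I\le\mathrm{KL}(\hat p\|p)$, which bounds the type I error.

Now let $I=I(X;Y\mid Z)\ge\epsilon$, and let $W_1,\dots,W_n$ be the sample values of $W=\log\frac{p(X\mid Y,Z)}{p(X\mid Z)}$. The estimate $\hat p(x\mid y,z)$ maximizes the conditional likelihood. The excess log-likelihood of $\hat p(x\mid z)$ over $p(x\mid z)$ is at most $n\,\mathrm{KL}(\hat p\|p)$ by the chain rule. Hence

$$n\hat I\ge\sum_iW_i-n\,\mathrm{KL}(\hat p\|p).$$

We have $\mathbb EW=I$, $\mathbb Ee^{-W}\le1$ and $\mathbb Ee^W\le k$. For all real $w$,

$$w^2\le(2+\max\{w,0\})(e^{-w}-1+w).$$

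For $w\le0$ this follows from Taylor's formula, and for $w>0$ it is equivalent to $\tanh(w/2)\le w/2$. Splitting at $R=2+2\log(1/\epsilon)$ gives

$$\mathbb EW^2\le(2+R)I+kR^2e^{-R}\le CRI .$$

By Chebyshev's inequality, $\sum_iW_i\ge nI/2$ except with probability at most $CR/(\epsilon n)$. This bounds the type II error. $\square$

### A.3 Proof of Lemma 4

As $a\le u$, the probabilities $\Pr(Y=1)$ and $\Pr(Y=1\mid X=1)$ differ by at least $1/20$. Pinsker's inequality gives $\lambda I(\mu)\ge a/200$.

Let $i$ and $j$ be the sums of the rows $X=0$ and $X=1$, and let $S=N_{01}$. Writing $\mathrm{kl}$ for the binary divergence, and using $b$ in place of the maximum likelihood estimate under independence, we get

$$G\le i\,\mathrm{kl}(S/i\,\|\,b)+j\log5 .$$

The first term is at most $\operatorname{dev}(N_{00},\mu_{00})+\operatorname{dev}(N_{01},\mu_{01})$, so $\mathbb E_\mu G^2\le C$. Its mean given $i$ is at most $1$, so $\mathbb E[G-\bar G\mid i,j]\le1+j\log5$. Since $G=\bar G=0$ when $i=0$ or $j=0$, the outcomes with $j\neq1$ contribute at most $Ca^2\min\{1,u\}$ to $D(\mu)$.

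Now condition on $j=1$ and on $i$. If $i\le1$, then $G=\bar G$, so let $i\ge2$ and $r=i+1$. Let $y$ be the $Y$-value of the sample with $X=1$, and let $B=S+y$. With $H$ the binary entropy, $G=rH(B/r)-iH((B-y)/i)$. Under permutation, $y=1$ has probability $B/r$. Therefore

$$G-\bar G=(y-B/r)\,\Delta(B),\qquad\Delta(B)=i\big(H(B/i)-H((B-1)/i)\big),$$

where we set $\Delta(0)=\Delta(r)=0$. The conditional mean of $G-\bar G$ is affine in $\eta$. It vanishes at $\eta=0$, and at $\eta=b$ it equals $-\mathbb E[S\Delta(S)]/r$. Hence

$$\mathbb E[G-\bar G\mid i,\,j=1]=-\frac\eta b\,\mathbb E\Big[\frac Sr\Delta(S)\Big],\qquad S\sim\mathrm{Bin}(i,b).$$

For $0<B<r/2$ we have $\Delta(B)=-\Delta(r-B)>0$ and

$$\frac{(r-B)\Pr(S=r-B)}{B\Pr(S=B)}=\Big(\frac b{1-b}\Big)^{r-2B}\le\frac23 .$$

Pairing $B$ with $r-B$ yields

$$\mathbb E\Big[\frac Sr\Delta(S)\Big]\ge\frac13\,\mathbb E\Big[\frac Sr\Delta(S)\,\mathbb 1\{S<r/2\}\Big].$$

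For each $i\ge2$, the right-hand side is positive and continuous in $b\in[1/5,2/5]$. For all large $i$, with probability at least $1/2$ we have $S/i\in[0.15,0.45]$, and then $\Delta(S)\ge H'(0.45)>0$. So the right-hand side is bounded below by an absolute positive constant.

Finally, $\Pr(j=1,\,i\ge2)\ge ca\min\{1,u\}^2$. Altogether,

$$D(\mu)\le-ca\min\{1,u\}^2+Ca^2\min\{1,u\},$$

with constants that do not depend on $c_0$. The claim follows if $c_0$ is small enough. $\square$

### A.4 Proof of Lemma 5

We first need a growth bound for Poisson transforms.

**Lemma 6.** *Let $L\ge2$ be an integer, and let $h(\zeta)=\sum_jh_j\zeta^j/j!$ with $|h_j|\le e^L$. Suppose $|h(t)|\le e^t(1+Lt)$ for $t\in[0,L]$. Then $|h(\zeta)|\le Ce^{C\sqrt{L|\zeta|}}$ for all complex $\zeta$ with $|\zeta|\le3L$.*

**Proof:** The $j$-th Taylor coefficient of $e^{-\zeta}h(\zeta)$ is at most $e^L2^j/j!$ in absolute value. On $|\zeta|\le3L$, its Taylor polynomial $P$ of degree $d=40L$ therefore has error at most $e^L\sum_{j>d}2^{-j}\le1$. Write $P(\zeta)=P(0)+\zeta R(\zeta)$. Then $|P(0)|\le1$, and $|R|\le4L$ on $[1/L,L]$, an interval of length $\ell\ge L/2$.

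We use Bernstein's inequality. A polynomial of degree at most $d$ that is bounded by $1$ on an interval of length $\ell$ is bounded by $e^{ds}$ at any point whose distances to the two endpoints sum to $\ell\cosh s$. For our $\zeta$, this sum is at most $\ell+2(|\zeta|+1/L)$, so $s\le2\sqrt{(|\zeta|+1/L)/\ell}$. Thus $|R(\zeta)|\le4Le^{C\sqrt{L|\zeta|+1}}$. The claim follows, since $|e^\zeta|\le e^{\sqrt{3L|\zeta|}}$. $\square$

**The prior.** We use the standard construction of a smooth cutoff as an infinite convolution (Hörmander, 1983, Section 1.3). Let $\phi$ be the density of a sum of independent uniform variables on $[0,\ell_i]$, $i\ge1$, where

$$\ell_i=\frac1{3\sqrt{iM}}\ \ (i\le M),\qquad\ell_i=\frac M{3i^2}\ \ (i>M).$$

The $\ell_i$ decrease and sum to at most $1$. The density $\phi$ is smooth and supported in $[0,1]$. Differentiating the first $s$ factors once each shows that $\beta_s:=\|\phi^{(s)}\|_1\le(2/\ell_s)^s$. That is,

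$$\beta_s\le(6\sqrt{sM})^s\ \ (s\le M),\qquad\beta_s\le(6s^2/M)^s\ \ (s\ge M). \tag{8}$$

Let $\nu$ be the law of $\mu(u,a,b,1/10)$, where $a=q(1+\xi)$ and $b=(1+\xi')/5$ for independent $\xi,\xi'$ with density $\phi$.

**Duality.** Let $\mathcal N$ be the compact set of null matrices $\mu(u',a',b',0)$ with $u'\in[0,u]$, $a'\in[0,L]$ and $b'\in[0,1]$. On $\mathcal N$, put $w=1+a'/u$. Since $u\ge1/L$, we have $\max\{1,\lambda/u\}\le w\le1+La'$.

It suffices to prove that every finitely supported function $f$ of the margins satisfies

$$|\mathbb E_\nu f|\le C_1\max\Big\{e^{-L}\|f\|_\infty,\ \sup_{\mu\in\mathcal N}|\mathbb E_\mu f|/w(\mu)\Big\}. \tag{9}$$

Indeed, view $(e^{-L}f,\ \mathbb E_\cdot f/w)$ as a pair consisting of a sequence tending to zero and a continuous function on $\mathcal N$, with the maximum norm. By (9) and the Hahn–Banach theorem, $f\mapsto\mathbb E_\nu f$ extends to a functional of norm at most $C_1$ on all such pairs. It is represented by a summable sequence $e'$ and a signed measure $\sigma'$ with $\|e'\|_1+\|\sigma'\|\le C_1$. For $\sigma=\sigma'/w$ we get $Q_\nu-Q_\sigma=e^{-L}e'$, which is the lemma.

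From now on, assume that the maximum in (9) is at most $1$.

**Expansion around the null.** The margins consist of the row sums $i,j$ and the number $B$ of samples with $Y=1$. Let $g_{ij}(b)=\mathbb Ef(i,j,B)$ for $B\sim\mathrm{Bin}(i+j,b)$.

Given $i$ and $j$, the mean of $f$ is a symmetric multi-affine function of the $i+j$ individual success probabilities. On the diagonal, its derivative in $s$ distinct variables equals $g^{(s)}_{ij}(b)/(i+j)_s$, where $(r)_s$ is the falling factorial. This derivative is an average of $s$-th differences of $f$, so it is at most $2^se^L$ in absolute value. Taylor expansion in the $j$ probabilities of the row $X=1$ gives $\mathbb E_{\mu(u,a,b,\eta)}f=\sum_{s\ge0}T_s$, with

$$T_s=(-\eta)^s\sum_{i\ge0,\ j\ge s}\mathrm{Poi}_u(i)\,\mathrm{Poi}_a(j)\binom js\frac{g_{ij}^{(s)}(b)}{(i+j)_s}.$$

The term $T_0$ is a mean under a matrix in $\mathcal N$, so $|T_0|\le2$. Also $|T_s|\le e^L(2\eta a)^s/s!\le e^L5^{-s}$, so the terms with $s>L$ contribute at most $1$ in total.

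For $1\le s\le L$ and $t\in[0,1]$, define

$$h_{t,b}(\zeta)=\sum_{i,j}\mathrm{Poi}_{tu}(i)\,g_{ij}(b)\frac{\zeta^j}{j!},\qquad\omega_s(t)=\frac{(1-t)^{s-1}}{(s-1)!}e^{-u(1-t)}.$$

For real $\zeta\in[0,L]$ we have $h_{t,b}(\zeta)=e^\zeta\,\mathbb E_{\mu(tu,\zeta,b,0)}f$. Hence Lemma 6 applies to $h_{t,b}$.

The beta integral $1/(r)_s=\int_0^1t^{r-s}(1-t)^{s-1}dt/(s-1)!$ turns the definition of $T_s$ into

$$T_s=\frac{(-\eta a)^se^{-a}}{s!}\int_0^1\omega_s(t)\,\partial_b^s\,h_{t,b}^{(s)}(ta)\,dt,$$

where the superscript $(s)$ denotes derivatives in $\zeta$. We average over $\nu$ and integrate by parts $s$ times in $b$. As $5\eta\le1$, this gives

$$|\mathbb E_\nu T_s|\le\frac{\beta_s}{s!}\int_0^1\omega_s(t)\,\alpha_s(t)\,dt,\qquad\alpha_s(t)=\sup_b\big|\mathbb E_a\big[a^se^{-a}h_{t,b}^{(s)}(ta)\big]\big|. \tag{10}$$

Note that $\int_0^1\omega_s\le\min\{1/s!,\,u^{-s}\}$. We bound (10) in three ranges.

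**Range $M\le s\le L$.** Apply Cauchy's estimate on the circle of radius $\rho=s^2/L\in[q,L]$ around $ta$. This circle lies in $|\zeta|\le3\rho$, so Lemma 6 gives

$$\alpha_s(t)\le(2q)^s\,s!\,\rho^{-s}\,Ce^{Cs}\le s!\,(CM^2/s^2)^s .$$

With (8), we obtain $|\mathbb E_\nu T_s|\le(CM)^s\min\{1/s!,\,u^{-s}\}$. The sum over $s$ is bounded by an absolute constant if $M=1$, and also if $u\ge C_0M$ with $C_0$ large. For $M=1$ no terms remain, so assume $u\ge C_0M$ below.

**Range $s<M$, $t\le1/2$.** Cauchy's estimate with radius $q$ and Lemma 6 give $\alpha_s(t)\le s!\,e^{CM}$. Moreover, $\int_0^{1/2}\omega_s\le e^{-u/2}/s!$ and $\beta_s\le(6M)^s$. The total contribution is at most

$$e^{CM-u/2}\sum_s\frac{(6M)^s}{s!}\le e^{(C+6)M-u/2},$$

which is at most $1$ if $C_0$ is large.

**Range $s<M$, $t>1/2$.** Here we also integrate by parts $s$ times in $\xi$. Since $|h_{t,b}(ta)|\le e^a(1+a/u)\le2e$,

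$$\alpha_s(t)\le2e\cdot2^s\,\Big\|\frac{d^s}{d\xi^s}\Big((1+\xi)^se^{-q(1+\xi)}\phi(\xi)\Big)\Big\|_1 .$$

For $j\le s$, the $j$-th derivatives of the first two factors are bounded on $[0,1]$ by $2^ss^j$ and by $1$, and $\|\phi^{(j)}\|_1\le(6\sqrt{sM})^j$. By the Leibniz rule, the norm is at most

$$2^s(s+1+6\sqrt{sM})^s\le(16\sqrt{sM})^s.$$

The contribution to (10) is thus at most $(CsM)^s/(s!\,u^s)\le(CM/u)^s$. These terms sum to at most $1$ if $C_0$ is large.

All contributions are bounded by absolute constants. This proves (9), and with it Lemma 5. $\square$
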